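# Minimal fault models from arbitrary finite records: exact identifiability, sharp excitation, and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the fault matrices of a linear system from one finite, noise-free residual record, given the nominal matrices. A theorem of Gleizer solves this problem for left-invertible, observable systems under a rank condition on the unmeasured state and fault. We remove these hypotheses. For every record, we describe all fault models of minimal dimension and give a necessary and sufficient rank test for them to be output behaviorally equivalent. When they are, a deterministic polynomial-time algorithm parametrizes them all. For a left-invertible system with $n_v\ge1$ faults, more outputs than faults, lag $\ell$ and $\zeta$ zeros, the equivalent fault directions span a space of dimension $n_v+\zeta$. Excitation of order $\ell+\zeta+1$ identifies such a system up to equivalence and, if it is observable, no lower order guarantees this. For general rational data, deciding whether a given number of faults suffices is NP-complete. A randomized algorithm finds the minimum in time $2^{O(\sqrt n)}$, up to polynomial factors, for $n$ states. The exponent is optimal under the randomized exponential time hypothesis.

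## I. INTRODUCTION

A fault is not a designed experiment. It may be brief, constant or periodic, and nobody can check how rich it was, because it is not measured. Once the response to the known input has been subtracted, all that is left is a finite record of the residual $r$ of

$$\xi(t+1)=A\xi(t)+Fv(t),\qquad r(t)=C\xi(t)+Gv(t). \tag{1}$$

Here $A$ and $C$ are known, while $F$, $G$, the state $\xi$, the fault $v$ and its dimension are not. One would like to know how few faults explain the record, how they can enter the system, and whether the record settles these questions.

Simultaneous identification and input reconstruction was studied in [2] for a known number of inputs, under an input observability assumption. In blind identification, [3] treats deterministic identifiability of FIR channels with one source, [4] relates subspace methods to rational subspaces, and [5] gives recovery guarantees for sparse inputs and measured states. For *measured* inputs, the fundamental lemma [6] has been sharpened to an exact informativity condition [7] and given a converse [8]. These results do not minimize the number of unmeasured inputs over an arbitrary record.

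The closest work is Gleizer's [1]. Its main result, Theorem 3, assumes that (1) is left invertible and observable, and that the stacked state and fault Hankel matrices have full row rank. It constructs $\hat F,\hat G$ such that every model with the true output behavior has the form $(\hat FP,\hat GP)$, and almost every $P$ of the right size gives such a model. The relation between this set and the zeros is left open. For general records, [1] formulates a rank minimization problem and considers its nuclear norm relaxation, which can fail.

Our contributions, all for noise-free data and known $(A,C)$, are the following.

1. We determine exactly which $P$ are allowed, and show that $\hat F$ has $n_v+\zeta$ columns for a left-invertible model with $\zeta$ zeros (Theorem 1).
2. With no assumption on the record or on the system that produced it, we describe all minimal explanations. We give an exact test for their uniqueness up to equivalence, and a polynomial-time algorithm that succeeds whenever uniqueness holds (Theorem 2).
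3. We find the exact order of excitation that guarantees identification of an observable, left-invertible system with fewer faults than outputs (Theorem 3).
4. We prove that the rank minimization problem of [1] is NP-complete in its decision form. We solve it in randomized subexponential time, with a matching conditional lower bound (Theorem 4).

Several of our tools are classical: parity relations [9], their description by minimal polynomial bases [10], and the degree-by-degree construction of annihilators [11]. Theorem 1 is an explicit consequence of pencil theory, in the spirit of [12], [13]. The main new results are Theorems 2–4.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Mathematical notation

We write $\mathcal R(\cdot)$ for the column space, $\mathbf e_i$ for a unit vector, $\sigma$ for the left shift, and $\mathcal P_d$ for the real polynomials of degree less than $d$. Ranks and spans of rational vectors are over $\mathbb R(z)$ unless stated otherwise. A polynomial row $\sum_{j=0}^dk_jz^j$ is identified with $[k_0\ \cdots\ k_d]$ when it multiplies a matrix with $d+1$ block rows. We use two standard facts.

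**Fact 1** (Reduced bases [14], [15]). For $\delta\in\mathbb Z^N$, let $\deg_\delta b=\max_i(\deg b_i-\delta_i)$. Every subspace of $\mathbb R(z)^N$ has a *$\delta$-reduced* polynomial basis $(b_j)$. This means that each polynomial vector in the subspace equals $\sum_ja_jb_j$ with polynomials $a_j$, and has $\delta$-degree $\max_j(\deg a_j+\deg_\delta b_j)$. A polynomial basis is $0$-reduced if it has full rank at every $z\in\mathbb C$ and its leading coefficients are independent.

**Fact 2** (Kronecker form [16, Ch. XII]). Let

$$E_d(z)=\begin{bmatrix}0\\ I_d\end{bmatrix}-z\begin{bmatrix}I_d\\0\end{bmatrix},$$

a $(d+1)\times d$ pencil whose left null space is spanned by $(1,z,\dots,z^d)$. For every real pencil $H$ there are invertible real matrices $U,U'$ with $UHU'=\operatorname{diag}(E_{d_1},\dots,E_{d_q},H_r)$, where the pencil $H_r$ has full row rank.

### B. System model and problem statement

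Fix $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{p\times n}$, with $n\ge1$. A *model* is a pair $(F,G)$, and its *dimension* is its number of columns. Put

$$\Omega(z)=C(zI-A)^{-1},\qquad W=\Omega F+G,\qquad H(z)=\begin{bmatrix}A-zI&F\\C&G\end{bmatrix}.$$

Let $\mathcal N(F,G)$ be the left null space of $W$. The map $k\mapsto(k\Omega,k)$ is a bijection from $\mathcal N(F,G)$ onto the left null space of $H$.

A model is *left invertible* if $W$ has full column rank. Its number of zeros is then $\zeta_f+\zeta_\infty$. Here $\zeta_f$ is the degree of the gcd of the maximal minors of $H$, which counts the invariant zeros. The number $\zeta_\infty$ is the least order of vanishing at infinity of a maximal minor of $W$.

Let $O_s$ and $T^f_s$ be the observability and Toeplitz matrices of (1) with $s$ block rows. The outputs of length $s$ form the space $\mathcal B_s(F,G)=\mathcal R([O_s\ \ T_s^f])$. Two models are *(output behaviorally) equivalent* if these spaces agree for all $s$. This is the notion of [1], since a behavior is determined by its finite restrictions.

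A *record* is any sequence $r(0),\dots,r(T-1)$ in $\mathbb R^p$. Its Hankel matrix $R_s$ has $s$ block rows and $\max(T-s+1,0)$ columns. If (1) generates the record, then

$$R_s=O_sX+T_s^fV_s, \tag{2}$$

where $X$ collects the states and $V_s$ is the Hankel matrix of $v$. The fault is *persistently exciting (p.e.) of order $s$* if $V_s$ has full row rank.

A model *explains* the record if $r\in\mathcal B_T(F,G)$. The least dimension of such a model is

$$m^*=\min_{\xi(0),\dots,\xi(T)}\ \operatorname{rank}\begin{bmatrix}\xi(t+1)-A\xi(t)\\ r(t)-C\xi(t)\end{bmatrix}_{t=0}^{T-1}, \tag{3}$$

where $t$ indexes the columns. This is the rank minimization problem of [1]. Explanations of dimension $m^*$ are called *minimal*. The record is *informative* if all its minimal explanations are equivalent.

**Problem statement.** Given $A$, $C$ and a record, find $m^*$ and all minimal explanations, and decide whether the record is informative.

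## III. OUTPUT BEHAVIOR EQUIVALENCE

### A. Admissible families of parity vectors

A *parity vector of order $d$* is a polynomial row $k=\sum_{j=0}^dk_jz^j$ with $\sum_jk_jCA^j=0$. The order is specified together with $k$, and $k_d$ may vanish. The parity condition holds exactly when $h=k\Omega$ is polynomial, in which case

$$h_j=\sum_{i>j}k_iCA^{i-j-1},\qquad h_jA+k_jC=h_{j-1},\qquad h_{-1}=h_d=0. \tag{4}$$

Let $\Gamma(k)$ have the rows $h_0,\dots,h_{d-1}$. Let $\Lambda(k)$ have the rows $\lambda_j=(h_j,k_j)$ for $j=0,\dots,d$.

For a family $K=(k^1,\dots,k^q)$ of parity vectors with orders $d_1\le\dots\le d_q$, stack these matrices to obtain $\Gamma(K)$ and $\Lambda(K)$. Write $\deg K=\sum_id_i$. The *lag* of $K$ is $d_q$, or $0$ if $K$ is empty. Let $\langle K\rangle_d$ be the real span of the vectors $z^tk^i$ with $0\le t\le d-d_i$.

**Definition 1.** $K$ is *admissible* if $\Gamma(K)$ has full row rank and the members of order $0$ are linearly independent.

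The rank condition says that $x\mapsto(h^ix)_i$ maps $\mathbb R^n$ onto $\prod_i\mathcal P_{d_i}$. In particular $\deg K\le n$, and subfamilies of admissible families are admissible.

**Lemma 1.**

(i) A row $k$ annihilates $\mathcal B_{d+1}(F,G)$ if and only if it is a parity vector of order $d$ in $\mathcal N(F,G)$. A parity vector lies in $\mathcal N(F,G)$ if and only if $\Lambda(k)\left[\begin{smallmatrix}F\\G\end{smallmatrix}\right]=0$.

(ii) If $K$ is admissible, then $\Lambda(K)$ has full row rank and the members of $K$ are independent over $\mathbb R(z)$. The parity vectors of order $d$ in $\operatorname{span}K$ are exactly the elements of $\langle K\rangle_d$.

(iii) Every $\mathcal N(F,G)$ has an admissible basis $K$. If the model is left invertible, it has $n-\deg K$ zeros.

*Proof.* (i) The equation $kO_{d+1}=0$ is the parity condition. When it holds, block $j$ of $kT^f_{d+1}$ is $h_jF+k_jG$, which is the coefficient of $z^j$ in $kW$.

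(ii) Suppose that $\sum c_{ij}\lambda^i_j=0$. The first $n$ entries give $c_{ij}=0$ for $j<d_i$. Multiplying by $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ and using (4) gives $c_{ij}=0$ for $j\ge1$. Only members of order $0$ remain, and these are independent. Thus the coefficients of the polynomial vectors $(h^i,k^i)$ are jointly independent. By Fact 1, these vectors form a $0$-reduced basis, with degrees $d_i$. Expanding $(k\Omega,k)$ in this basis proves the last claim.

(iii) Apply Fact 2 to $H=H_0-zH_1$. Let $\lambda^i_0,\dots,\lambda^i_{d_i}$ be the rows of $U$ that belong to the block $E_{d_i}$. The vectors $(h^i,k^i)=\sum_j\lambda^i_jz^j$ form a basis of the left null space of $H$. For $j<d_i$, the rows $\lambda^i_jH_1U'=(h^i_j,0)U'$ are distinct unit vectors. Members of order $0$ come from distinct rows of $U$. Hence $K$ is admissible.

If the model is left invertible, then $H_r$ is square. The nonzero maximal minors of the Kronecker form are $\pm z^a\det H_r$, with every $a$ in $\{0,\dots,\deg K\}$ occurring. By Cauchy–Binet, the maximal minors of $H$ have the same real span. So $\zeta_f=\deg\det H_r$, and their largest degree is $\zeta_f+\deg K$. On the other hand,

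$$H=\begin{bmatrix}I&0\\-\Omega&I\end{bmatrix}\begin{bmatrix}A-zI&0\\0&W\end{bmatrix}\begin{bmatrix}I&(A-zI)^{-1}F\\0&I\end{bmatrix}.$$

The outer factors are proper with proper inverses, so that largest degree also equals $n-\zeta_\infty$. ∎

By (i) and (iii), two models are equivalent if and only if they have the same $\mathcal N$. By (ii), all admissible bases of $\mathcal N$ have the same orders, so we may speak of the lag of a model.

### B. The equivalence class of a model

For an admissible $K$, let the columns of $\left[\begin{smallmatrix}\hat F_K\\\hat G_K\end{smallmatrix}\right]$ be a basis of $\ker\Lambda(K)$. Put $\hat W_K=\Omega\hat F_K+\hat G_K$.

**Theorem 1.** Let $K$ be admissible with $q$ members.

(i) The model $(\hat F_K,\hat G_K)$ has dimension $(p-q)+(n-\deg K)$, and $\mathcal N(\hat F_K,\hat G_K)=\operatorname{span}K$.

(ii) $\mathcal N(F,G)=\operatorname{span}K$ if and only if $(F,G)=(\hat F_KP,\hat G_KP)$ for a real $P$ with $\operatorname{rank}\hat W_KP=p-q$.

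In particular, suppose that $K$ is an admissible basis for a left-invertible model of dimension $n_v$ with $\zeta$ zeros. Then $\hat F_K$ has $n_v+\zeta$ columns. The equivalent models of dimension $n_v$ are exactly the left-invertible models $(\hat F_KP,\hat G_KP)$ of that dimension.

*Proof.* The dimension is $n+p-(\deg K+q)$ by Lemma 1(ii), and Lemma 1(i) gives $\operatorname{span}K\subseteq\mathcal N(\hat F_K,\hat G_K)$. Conversely, let $k\hat W_K=0$. Then $(k\Omega,k)$ annihilates $\ker\Lambda(K)$, so it equals $a\Lambda(K)$ for a rational row $a$. By (4),

$$0=a\Lambda(K)\begin{bmatrix}A-zI\\C\end{bmatrix}=a\operatorname{diag}(E_{d_1},\dots,E_{d_q})\,\Gamma(K).$$

Since $\Gamma(K)$ has full row rank, block $i$ of $a$ is a multiple of $(1,z,\dots,z^{d_i})$. Hence $k\in\operatorname{span}K$, which proves (i).

By Lemma 1(i), $\mathcal N(F,G)\supseteq\operatorname{span}K$ if and only if $(F,G)=(\hat F_KP,\hat G_KP)$ for some $P$. Comparing dimensions gives (ii). The last claims follow from Lemma 1(iii). ∎

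**Remark 1** (Relation to [1]). The linear equations of [1, Thm. 3] require the Toeplitz columns of a fault direction to lie in $\mathcal R(R_s)$. If $\mathcal R(R_s)=\mathcal B_s$ and $s$ exceeds the lag, Lemma 1 shows that these directions form $\ker\Lambda(K)$. Thus Theorem 1 answers the question in [1] about the role of the zeros. Throughout, we read the window of that theorem as in its proof, with at least $n+1$ samples.

## IV. FAULT SYSTEM IDENTIFICATION

### A. Exact approach for an arbitrary record

The data enter only through the spaces

$$\mathcal M_d=\{k:\ k\,[O_{d+1}\ \ R_{d+1}]=0\},\qquad \mathcal M_{-1}=\{0\}.$$

These consist of parity vectors of order $d$ and satisfy $\mathcal M_{d-1}+z\mathcal M_{d-1}\subseteq\mathcal M_d$. Call $K$ *consistent* if $k^i\in\mathcal M_{d_i}$ for every $i$. Let $q^*$ be the largest number of members of a consistent admissible family, and call such a family *optimal* if it has $q^*$ members.

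**Algorithm 1.** Start with $K$ empty. For $d=0,1,\dots,n$:

1. Choose a basis $J_d$ of a complement of $\mathcal M_{d-1}+z\mathcal M_{d-1}$ in $\mathcal M_d$, and give its members order $d$.
2. If $K\cup J_d$ is admissible, replace $K$ by it. Otherwise stop.

Return the final family $K^\circ$.

Step $d=0$ is always accepted. By induction,

$$\mathcal M_d=\langle J_0\cup\dots\cup J_d\rangle_d. \tag{5}$$

For rational data, each $J_d$ can be selected from a basis of $\mathcal M_d$ obtained by Gaussian elimination, so the algorithm runs in polynomial time.

**Lemma 2.** Let $K$ be consistent and admissible with lag $\ell$, and suppose that $\mathcal M_\ell=\langle K\rangle_\ell$. Then Algorithm 1 accepts steps $0,\dots,\ell$, after which it holds a basis of $\operatorname{span}K$.

*Proof.* For $d\le\ell$ we have $\langle K\rangle_d\subseteq\mathcal M_d\subseteq\operatorname{span}K$. Lemma 1(ii) therefore gives $\mathcal M_d=\langle K\rangle_d$. It follows that $J_d$ has as many members as $K$ has of order $d$. So $J=J_0\cup\dots\cup J_\ell$ has the same orders as $K$.

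By (5), each member of $K$ is a polynomial combination of members of $J$. Hence the rows of $\Gamma(K)$ lie in the row space of $\Gamma(J)$. The two matrices have the same size, so $J$ is admissible, and it has the same span as $K$. ∎

The next lemma shows when one additional relation can replace a member of an admissible family.

**Lemma 3** (Exchange). Let $K=(k^1,\dots,k^q)$ be nonempty and admissible with lag $\ell$, and let the columns of $Z$ be a basis of $\ker\Gamma(K)$. Let $k\notin\operatorname{span}K$ be a parity vector of order $d\ge\ell$ with $\operatorname{rank}\Gamma(k)Z\ge d-\ell$. Then there is $\alpha\in\mathbb R$ such that

$$K_\varepsilon=\big(k^1,\dots,k^{q-1},\ (z-\alpha)^{d-\ell}k^q+\varepsilon k\big),$$

with last order $d$, is admissible for all but finitely many $\varepsilon\in\mathbb R$. Distinct $\varepsilon$ give distinct spans. If $K$ is consistent and $k\in\mathcal M_d$, then $K_\varepsilon$ is consistent.

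*Proof.* The spans differ because $k^1,\dots,k^q,k$ are independent. Consistency follows from $\mathcal M_{j-1}+z\mathcal M_{j-1}\subseteq\mathcal M_j$. If $d=\ell$, then $K_0=K$, so the relevant minors are nonzero polynomials in $\varepsilon$.

Now let $c=d-\ell\ge1$ and $h=k\Omega$. Choose $x_1,\dots,x_c\in\ker\Gamma(K)$ such that the polynomials $f_j=hx_j$ are independent over $\mathbb R$. Their Wronskian is a nonzero polynomial; take $\alpha$ outside its roots. No nontrivial real combination of the $f_j$ is then divisible by $(z-\alpha)^c$. Hence the $f_j$, together with $(z-\alpha)^cz^t$ for $0\le t<\ell$, form a basis of $\mathcal P_d$.

By admissibility there are vectors $y_t$, $0\le t<\ell$, with $h^qy_t=z^t$ and $h^iy_t=0$ for $i<q$. For $\varepsilon\neq0$, the row $h'=(z-\alpha)^ch^q+\varepsilon h$ satisfies

$$h'x_j/\varepsilon=f_j,\qquad h'y_t=(z-\alpha)^cz^t+\varepsilon hy_t.$$

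These polynomials form a basis of $\mathcal P_d$ for all but finitely many $\varepsilon$. For such $\varepsilon$, the row $h'$ maps $\ker\Gamma(k^1,\dots,k^{q-1})$ onto $\mathcal P_d$, so $\Gamma(K_\varepsilon)$ has full row rank. ∎

We can now state the main result.

**Theorem 2.** Let $A$, $C$ and the record be arbitrary. Let $K^\circ$ have $q$ members and lag $\ell$. Put $\zeta=n-\deg K^\circ$, and let the $\zeta$ columns of $Z$ be a basis of $\ker\Gamma(K^\circ)$.

(i) We have $m^*=p-q^*$. The minimal explanations are exactly the left-invertible models $(\hat F_KP,\hat G_KP)$, where $K$ is optimal and $P$ has $m^*$ columns.

(ii) The record is informative if and only if

$$\operatorname{rank}\Gamma(k)Z<d-\ell\qquad\text{for all }\ell<d\le\ell+\zeta\text{ and all }k\in\mathcal M_d. \tag{6}$$

(iii) If (6) holds, then $m^*=p-q$, and the single family $K^\circ$ gives all minimal explanations in (i). If (6) fails, there are uncountably many pairwise inequivalent minimal explanations.

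*Proof.* (i) Let $K$ be an admissible basis of $\mathcal N(F,G)$. By Lemma 1, the annihilator of $\mathcal B_T(F,G)$ is $\langle K\rangle_{T-1}$. So the model explains the record if and only if $K$ is consistent.

For a model of dimension $m$, the family $K$ has $p-\operatorname{rank}W\ge p-m$ members. Every explanation therefore has $m\ge p-q^*$, with equality exactly when it is left invertible and $K$ is optimal. Conversely, for an optimal $K$, let $P$ select $p-q^*$ independent columns of $\hat W_K$. By Theorem 1, this gives an explanation of dimension $p-q^*$. The same theorem gives the stated description.

In particular, the equivalence classes of minimal explanations correspond bijectively to the spans of optimal families. We use this to prove (ii) and (iii) together.

*Suppose that (6) holds.* Its inequality then holds for every $d>\ell$, because $Z$ has $\zeta$ columns. Let $K'$ be consistent and admissible, with $q'\ge q$ members $k'^i$ of orders $d'_1\le\dots\le d'_{q'}$. Let $b$ be the number of these orders that are at most $\ell$, and write $d_i$ for the orders of $K^\circ$.

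Let $i\le b$. By (5), the first $i$ members of $K'$ are polynomial combinations of the members of $K^\circ$ of order at most $d'_i$. As they are independent, we get $b\le q$ and $d_i\le d'_i$. Since $(q'-b)\ell\ge\sum_{b<i\le q}d_i$, it follows that

$$\deg K'\ \ge\ \deg K^\circ+\sum_{i>b}(d'_i-\ell).$$

We also have $\Gamma(k'^i)Z=0$ for $i\le b$. Hence

$$\deg K'=\operatorname{rank}\Gamma(K')\le n-\zeta+\operatorname{rank}\Gamma(K')Z\le\deg K^\circ+\sum_{i>b}\operatorname{rank}\Gamma(k'^i)Z.$$

By (6), the two bounds contradict each other unless $b=q'$. Thus $q'=q$ and $\operatorname{span}K'=\operatorname{span}K^\circ$. So $K^\circ$ is optimal and the record is informative.

*Suppose that (6) fails* for some $k\in\mathcal M_d$. Then $\Gamma(k)Z\ne0$, so $k\notin\operatorname{span}K^\circ$ by Lemma 1(ii). There are two cases.

If $q=q^*$, then $q\ge1$. Indeed, if $q=0$, then $\ell=0$ and $Z$ is invertible, so $(k)$ would be a consistent admissible family. Lemma 3 now gives uncountably many optimal families with distinct spans.

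If $q<q^*$, take an optimal $K'$, with lag $\ell'$. Lemma 2 implies $\mathcal M_{\ell'}\ne\langle K'\rangle_{\ell'}$. By Lemma 1(ii), some element of $\mathcal M_{\ell'}$ lies outside $\operatorname{span}K'$. Applying Lemma 3 to it, with $d=\ell'$, gives the same conclusion. ∎

**Remark 2** (Checking the test). Condition (6) involves only $A$, $C$ and the record. For each $d$, draw $k\in\mathcal M_d$ with independent coordinates uniform in $\{1,\dots,2n\}$, relative to a fixed basis. The relevant minors have degree at most $n$ in these coordinates. A nonzero polynomial of that degree vanishes at such a point with probability at most $1/2$ [17]. For rational data, this polynomial-time test never rejects an informative record, and it detects any other record with probability at least $1/2$.

### B. The exact order of excitation

We say that a record *identifies* a model of dimension $n_v$ if the model explains it and every explanation of dimension at most $n_v$ is equivalent to that model.

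**Theorem 3.** Let $(F,G)$ be left invertible, of dimension $1\le n_v<p$, with lag $\ell$ and $\zeta$ zeros.

(i) If $v$ is p.e. of order $\ell+\zeta+1$, then, for every initial state, the record identifies $(F,G)$ and $K^\circ$ is a basis of $\mathcal N(F,G)$.

(ii) If $(A,C)$ is observable, there is a finite signal $v$, p.e. of order $\ell+\zeta$, whose record fails to identify $(F,G)$ for every initial state.

*Proof.* Let $K$ be an admissible basis of $\mathcal N(F,G)$, so that $\deg K=n-\zeta$.

(i) For $d\le\ell+\zeta$, the matrix $V_{d+1}$ has full row rank. By (2), each $k\in\mathcal M_d$ then satisfies $kT^f_{d+1}=0$. Hence $\mathcal M_d=\langle K\rangle_d$. By Lemma 2, the algorithm holds a basis of $\mathcal N(F,G)$ after step $\ell$.

The steps with $\ell<d\le\ell+\zeta$ add no member. A later member cannot be accepted, since it would raise the total degree above $n$. Finally, every matrix $\Gamma(k)Z$ in (6) is zero, and Theorem 2 applies.

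(ii) Put $d=\ell+\zeta$; then $d\ge1$ because $n\ge1$. Lemma 4 in the Appendix gives a parity vector $k\notin\operatorname{span}K$ of order $d$ whose matrix $\Gamma(k)$ has rank $\zeta$ on $\ker\Gamma(K)$. The row $a=kW$ is a nonzero polynomial of degree at most $d$.

Lemma 5 gives a signal $v$ that is p.e. of order $d$ and satisfies $aV_{d+1}=0$. By (2), $k\in\mathcal M_d$ for every initial state. Lemma 3 and Theorem 1 now yield explanations of dimension $n_v$ that are not equivalent to $(F,G)$. ∎

**Remark 3** (Comparison of hypotheses). In terms of the orders of $K$, we have $\ell+\zeta=n-(d_1+\dots+d_{q-1})\le n$. The hypothesis of (i) is therefore implied by that of [1], and it places no rank condition on the state. It can be much weaker. For $G=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $C=\left[\begin{smallmatrix}C_1\\C_2\end{smallmatrix}\right]$, the orders are the observability indices of $(A-FC_1,C_2)$. Generically, the required order is then $\lceil n/(p-n_v)\rceil+1$. The number $\ell+\zeta$ is the counterpart, for unmeasured inputs, of the lag bound in [7].

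### C. Complexity of rank minimization

It remains to compute $m^*$ when the record is not informative. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Its randomized version asserts the same for bounded-error algorithms [19]. By sparsification [18], each version also excludes, for its class of algorithms, time $2^{o(\nu+\mu)}$ on formulas with $\mu$ clauses.

**Theorem 4.** Let the data be rational, of total bit length $S$.

(i) A randomized algorithm returns an explanation that is minimal with probability at least $1/2$, in time $\min\{2^{O(\sqrt n)},(n+1)^p\}\,S^{O(1)}$.

(ii) Deciding whether $m^*\le m$ is NP-complete, even for $A=0$ and $C=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$.

(iii) Under ETH, no deterministic algorithm decides this in time $2^{o(\sqrt n)}S^{O(1)}$. Under randomized ETH, no bounded-error algorithm does.

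*Proof.* Enumerate the nondecreasing lists of at most $p$ positive orders with sum at most $n$. There are at most $(n+1)^p$ lists. They are partitions of integers not exceeding $n$, so their number is also $2^{O(\sqrt n)}$.

For each list, draw $k^i\in\mathcal M_{d_i}$ independently as in Remark 2, append a basis of $\mathcal M_0$, and test admissibility. Keep the largest admissible family and construct a model as in the proof of Theorem 2(i). For the list of an optimal family, some maximal minor of $\Gamma$ is a nonzero polynomial of degree at most $n$ in the drawn coordinates. This proves (i). A successful draw is a certificate of polynomial length, so the decision problem is in NP.

For the lower bounds we reduce from 3-SAT, in five steps.

*Step 1: the formula.* Take a formula with $\mu$ nonempty clauses. Double its number of variables to $\kappa$ by adding unused ones. Number the $N=2\kappa$ literals so that $2j-1$ and $2j$ belong to variable $j$. If the formula is satisfiable, the unused variables can be set so that exactly half of all variables are true. The set $I$ of true literals then satisfies

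$$\sum_{i\in I}i=w:=\kappa(N+1)/2.$$

Let $L=\mu+1$. We define matrices $\pi_1,\dots,\pi_L\in\mathbb R^{\kappa\times N}$. Column $i$ of $\pi_1$ is $\mathbf e_{\lceil i/2\rceil}$. Let $\gamma_1,\dots,\gamma_{\kappa-1}$ be the unit vectors of $\mathbb R^{\kappa-1}$, and let $\gamma_\kappa=-\sum_{j<\kappa}\gamma_j$. Column $i$ of $\pi_{a+1}$ is $(\gamma_{\lceil i/2\rceil},\chi)$, where $\chi=1$ if literal $i$ occurs in clause $a$ and $\chi=0$ otherwise.

A list of $\kappa$ literals selects independent columns of $\pi_1$ exactly when it is a truth assignment. Up to scale, the only relation among the $\gamma_j$ is that their sum vanishes. So an assignment selects independent columns of $\pi_{a+1}$ exactly when it satisfies clause $a$. In particular, each $\pi_a$ has full row rank.

*Step 2: a layered space.* Put $\delta_i=N+L-1+i$ and $\mathcal V=\prod_{i=1}^N\mathcal P_{\delta_i}$. Give the monomial $z^t\mathbf e_i$ the weight $i+t$, and group the monomials as follows.

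| Layer | Weights | Monomials in component $i$ | Rows of its block |
|---|---|---|---|
| $0$ | at most $N$ | $N+1-i$ | $w$ |
| $a=1,\dots,L$ | $N+a$ | $1$ | $\kappa$ |
| $L+1$ | more than $N+L$ | $2i-2$ | $2w-2\kappa$ |

Let $\pi$ be the block-diagonal map on $\mathcal V$ that acts by $\pi_a$ on layer $a$, for $1\le a\le L$. On layers $0$ and $L+1$ it acts by Vandermonde matrices with distinct nodes $1,2,\dots$ and the listed numbers of rows. Every maximal square submatrix of these two blocks is invertible.

Each block has twice as many columns as rows and has full row rank. Thus $\pi$ maps $\mathcal V$ onto $\mathbb R^n$, where

$$n:=\kappa(N+L-1)+w,$$

and $\dim\ker\pi=n$. Let the columns of the $N\times n$ polynomial matrix $\Phi$ be a basis of $\ker\pi$ with rational coefficients.

*Step 3: the record.* Take $A=0_{n\times n}$, $p=n+2N$ and $C=\left[\begin{smallmatrix}I_n\\0\end{smallmatrix}\right]$. Put

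$$\Theta=[\,z\Phi\ \ \operatorname{diag}(z^{\delta_i})\,],\qquad\Delta=n+\delta_N+1.$$

Let $u(j\Delta)=\mathbf e_j\in\mathbb R^{n+N}$ for $j=1,\dots,n+N$, and let $u$ vanish at all other times. The record is $r=(u,\Theta(\sigma)u)$, with $T=(n+N+1)\Delta$.

Row $i$ of $[\Theta\ \ {-I}]$ belongs to $\mathcal M_{\delta_i}$, and its associated polynomial $h$ is row $i$ of $\Phi$. Conversely, let $k=(a,-c)\in\mathcal M_d$ with $d\le n$. The row $g=a-c\Theta$ has degree less than $\Delta$, and $(g(\sigma)u)(t)=0$ for $0\le t\le(n+N)\Delta$. The value at $t=j\Delta-l$, for $0\le l<\Delta$, is $g_l\mathbf e_j$. Hence $g=0$. Reading the degrees in the middle block of $k$, we obtain

$$k=c\,[\Theta\ \ {-I}],\qquad \deg c_i\le d-\delta_i,\qquad h=c\Phi. \tag{7}$$

We claim that $q^*\ge\kappa$ if and only if the formula is satisfiable.

*Step 4: from an assignment to a family.* Let $I$ be a satisfying set of literals with sum $w$. Let $\mathcal V_I$ consist of the vectors of $\mathcal V$ supported on the components in $I$. The restriction of $\pi$ to $\mathcal V_I$ has square, invertible diagonal blocks. So $\mathcal V=\ker\pi\oplus\mathcal V_I$, and $x\mapsto((\Phi x)_i)_{i\notin I}$ maps onto $\prod_{i\notin I}\mathcal P_{\delta_i}$. The $\kappa$ rows of $[\Theta\ \ {-I}]$ with index outside $I$ are therefore consistent and admissible.

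*Step 5: from a family to an assignment.* Take a consistent admissible family with $\kappa$ members. Its orders $d_j$ are at most $n$, and they are positive by (7). Stack the rows $c$ from (7) into a $\kappa\times N$ matrix $\Psi$.

Multiplication by $\Psi$ maps $\mathcal V$ into $\prod_j\mathcal P_{d_j}$. By admissibility, it already maps $\ker\pi$ onto this space. Hence $\Psi$ has rank $\kappa$, and $\mathcal V=\ker\pi+\mathcal S$ with $\mathcal S=\mathcal V\cap\ker\Psi$. In particular, $\pi(\mathcal S)=\mathbb R^n$.

Take a $\delta$-reduced basis $b_1,\dots,b_\kappa$ of $\ker\Psi$, and put $\eta_j=\max(0,-\deg_\delta b_j)$. By Fact 1, $\mathcal S$ has the real basis $\{z^tb_j:0\le t<\eta_j\}$. Let $i_j$ be the index of the first nonzero entry of $b_j$. Then $\eta_j\le\delta_{i_j}$, and every monomial of $z^tb_j$ has weight at least $i_j+t$.

At most $\sum_j(N+1-i_j)$ of these basis vectors have a component in layer $0$. As $\pi(\mathcal S)=\mathbb R^n$, this number is at least $w$, which gives $\sum_ji_j\le w$. On the other hand,

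$$\kappa(N+L-1)+w=n\le\sum_j\eta_j\le\sum_j\delta_{i_j}=\kappa(N+L-1)+\sum_ji_j.$$

Equality therefore holds throughout. So $\sum_ji_j=w$, $\eta_j=\delta_{i_j}$, and entry $i_j$ of $b_j$ is a nonzero constant.

Assign $z^tb_j$ to the layer of $z^t\mathbf e_{i_j}$. It has no component in lower layers. Each layer receives exactly as many vectors as its block has rows. The invertible matrix of $\pi|_{\mathcal S}$ is thus block triangular with square diagonal blocks, and each of these is invertible.

The only monomial of weight $i_j+t$ in $z^tb_j$ is $z^t\mathbf e_{i_j}$. For $1\le a\le L$, diagonal block $a$ therefore consists of nonzero multiples of columns $i_1,\dots,i_\kappa$ of $\pi_a$. By Step 1, these literals form a satisfying assignment.

This proves the claim. By Theorem 2(i), the formula is satisfiable if and only if $m^*\le p-\kappa$. The construction takes polynomial time, which gives (ii). Since $n=O((\kappa+\mu)^2)$, it also gives (iii). ∎

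## V. NUMERICAL EXAMPLE

The following example can be checked by hand. Let $A=0$, $C=I_2$, $T=4$ and $r(t)=(y(t),0)$, with $y(1)\neq0$. Then $\mathcal M_0=\{0\}$, and $\mathcal M_1$ is spanned by $(0,z)$. Algorithm 1 returns this one vector, so $\ell=\zeta=1$ and $Z=\mathbf e_1$. Test (6) holds exactly when $y(1)y(3)\ne y(2)^2$.

For $y=(0,1,1,2)$, the record is informative, with $m^*=1$ and

$$\hat F=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\hat G=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

Every nonzero $P\in\mathbb R^2$ gives a minimal explanation. No signal of length four is p.e. of order three. Thus Theorem 2 certifies this record although neither Theorem 3(i) nor the rank condition of [1] applies.

For $y=(0,1,1,1)$, the test fails. Indeed, for every $\theta\in\mathbb R$, the model $F=(0,-\theta)^\top$, $G=(1,\theta)^\top$ explains the record with $v\equiv1$ and $\xi(0)=-G$. These models are pairwise inequivalent. The model with $\theta=0$ also generates the record from $v=y$, which is p.e. of order $2=\ell+\zeta$. This illustrates Theorem 3(ii).

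## VI. CONCLUSION

We have described the minimal fault models of an arbitrary finite residual record. Either they form one equivalence class, which is found in polynomial time, or they form uncountably many, and a rank test on the data distinguishes the two cases. For observable, left-invertible systems with fewer faults than outputs, the lag and the zeros determine the exact order of excitation needed. Without uniqueness, the minimization is NP-hard, and its randomized complexity is $2^{\Theta(\sqrt n)}$ up to polynomial factors under the randomized ETH. All results assume exact data and known nominal matrices. A version of test (6) that tolerates noise and identification errors remains to be found.

## APPENDIX

**Lemma 4.** Let $(A,C)$ be observable, and let $(F,G)$ be as in Theorem 3, with admissible basis $K$. There is a parity vector $k\notin\operatorname{span}K$ of order $d=\ell+\zeta$ such that $\Gamma(k)$ has rank $\zeta$ on $\ker\Gamma(K)$.

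*Proof.* Apply Lemma 1(iii) to the model of dimension zero. This gives an admissible family with $p$ members, which we write as the rows of a nonsingular matrix $D$ with orders $\nu_i$. The map $x\mapsto D\Omega x$ onto $\prod_i\mathcal P_{\nu_i}$ is injective by observability, so $\sum_i\nu_i=n$. By Lemma 1(ii), the parity vectors of order $d$ are the rows $cD$ with $\deg c_i\le d-\nu_i$. They form a space of dimension at least $p(d+1)-n$.

Let $b_1,\dots,b_{n_v}$ be a $\nu$-reduced basis of the column space of $DW$, and put $\eta_j=-\deg_\nu b_j$. The columns of $DW$ are polynomial, have $\nu$-degree at most $0$, and span this space. Each $b_j$ occurs in the expansion of one of them, so $\eta_j\ge0$.

A vector $x$ lies in $\ker\Gamma(K)$ exactly when $\Omega x$ lies in the column space of $W$. Hence $D\Omega$ maps $\ker\Gamma(K)$ bijectively onto the real span of $\{z^tb_j:0\le t<\eta_j\}$. In particular, $\sum_j\eta_j=\zeta$.

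Consider the map $cD\mapsto(cb_j)_j$ from the parity vectors of order $d$ into $\prod_j\mathcal P_{d+1-\eta_j}$. The target has dimension $n_v(d+1)-\zeta$. The kernel is $\langle K\rangle_d$, of dimension $(p-n_v)(d+1)-(n-\zeta)$. Counting dimensions shows that the map is onto.

Choose $k=cD$ with $cb_j=z^{\eta_1+\dots+\eta_{j-1}}$ for all $j$. This is possible because the exponent is at most $d-\eta_j$. Then $k\notin\operatorname{span}K$, and $h=cD\Omega$ maps $\ker\Gamma(K)$ onto $\mathcal P_\zeta$. ∎

**Lemma 5.** Let $d\ge1$, and let $a\in\mathbb R[z]^{1\times m}$ be nonzero of degree $d'\le d$. There is a finite signal $v$ that is p.e. of order $d$ and satisfies $aV_{d+1}=0$.

*Proof.* Write $a=(g,0,\dots,0)U$ with $U$ unimodular. Let $u_1$ be an infinite sequence whose annihilating polynomials are exactly the multiples of $g$. Let $(u_2,\dots,u_m)$ have no nonzero polynomial annihilator. For example, take unit impulses that cycle through the coordinates with growing gaps.

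If $b(\sigma)u=0$, then applying $g(\sigma)$ shows that $b_2=\dots=b_m=0$, and hence $g$ divides $b_1$. The annihilators of $v=U^{-1}(\sigma)u$ are therefore exactly the polynomial multiples of $a$.

By finite dimensionality, there is $T_0$ such that every row $b$ of degree less than $d$ with $(b(\sigma)v)(t)=0$ for all $0\le t<T_0$ is a multiple of $a$. Truncate $v$ to length $T=T_0+2d$. Then $aV_{d+1}=0$, and every left null vector of $V_d$ is a multiple of $a$. If $d'=d$, the proof is complete.

If $d'<d$, change the sample $v(T-d+d')$ so that $(a(\sigma)v)(T-d)\ne0$. This affects neither $aV_{d+1}=0$ nor the first $T_0$ columns of $V_d$. For any nonzero multiple $b=ca$ of degree less than $d$, the value of $b(\sigma)v$ at time $T-d-\deg c$ is now nonzero. Hence $V_d$ has full row rank. ∎

## REFERENCES

[1] G. de Albuquerque Gleizer, "Output behavior equivalence and simultaneous subspace identification of systems and faults," arXiv:2505.13294, 2025.

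[2] H. J. Palanthandalam-Madapusi and D. S. Bernstein, "A subspace algorithm for simultaneous identification and input reconstruction," *Int. J. Adapt. Control Signal Process.*, vol. 23, 2009.

[3] Y. Hua and M. Wax, "Strict identifiability of multiple FIR channels driven by an unknown arbitrary sequence," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[4] K. Abed-Meraim, P. Loubaton, and E. Moulines, "A subspace algorithm for certain blind identification problems," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[5] K. Poe, U. K. R. Tadipatri, B. D. Haeffele, and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520, 2026.

[6] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[7] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: from finite time series to linear system," arXiv:2405.18962, 2024.

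[8] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[9] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[10] E. Frisk and M. Nyberg, "A minimal polynomial basis solution to residual generation for fault diagnosis in linear systems," *Automatica*, vol. 37, 2001.

[11] J. C. Willems, "From time series to linear system, Part II: Exact modelling," *Automatica*, vol. 22, 1986.

[12] J. M. Schumacher, "Transformations of linear systems under external equivalence," *Linear Algebra Appl.*, vol. 102, 1988.

[13] G. Verghese, P. Van Dooren, and T. Kailath, "Properties of the system matrix of a generalized state-space system," *Int. J. Control*, vol. 30, 1979.

[14] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

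[15] B. Beckermann, G. Labahn, and G. Villard, "Normal forms for general polynomial matrices," *J. Symbolic Comput.*, vol. 41, 2006.

[16] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[17] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[19] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén, "Exponential time complexity of the permanent and the Tutte polynomial," *ACM Trans. Algorithms*, vol. 10, 2014.
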